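# Local Controllability of Nonmonotone Residual Methods for Generic Nonlinear Systems of Saddle Type

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spectral residual methods solve $F(x)=0$ by steps along $\pm F(x)$. For an open set of linear systems in each dimension $n\ge4$, no choice of stepsizes converges, except from a null set of starting points. We show that a generic nonlinearity removes this obstruction locally. Let $F$ be smooth near a solution whose Jacobian has simple eigenvalues, lying on both sides of the imaginary axis but not on it, and let the second derivative satisfy an explicit generic condition. Then any two nearby points other than the solution are joined by finitely many residual steps. Suitable stepsizes give finite termination if some eigenvalue is real, and otherwise the optimal R-factor $\min_\lambda|\mathrm{Im}\,\lambda|/|\lambda|$. From distance $\delta$, an excursion of size $O(\delta^\theta)$ suffices for every $\theta<2/3$, and the threshold $2/3$ is sharp for $n\ge4$. The adaptive nonmonotone line search of Cheng and Dai, with its published tolerance, accepts all the steps. These stepsizes depend on $F$ and come from an existence argument.

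**Key words:** *nonlinear equations, spectral residual method, nonmonotone line search, controllability*

**Mathematics Subject Classification:** *65H10, 65K05, 93B05*

## 1 Introduction

This paper asks how much can be achieved with the residual direction alone when solving

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is smooth. We call $\{x_k\}$ a *residual sequence* if

$$x_{k+1}=T_{\alpha_k}(x_k),\qquad T_\alpha(x)=x-\alpha F(x),\qquad \alpha_k\in\mathbb R.\tag{1.2}$$

La Cruz and Raydan [11] used the stepsize of Barzilai and Borwein [1] in (1.2), and La Cruz, Martínez and Raydan [10] made the method derivative-free. The method ANSRM of Cheng and Dai [3] replaces the reference value of Grippo, Lampariello and Lucidi [7], used in [10], by the adaptive one of Dai and Zhang [5]. With $f=\|F\|^2$, the line searches of [3, 10] require

$$f(x_{k+1})\le f_r+\eta_k-\gamma t_k^2f(x_k).\tag{1.3}$$

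Here $f_r$ is one of $f(x_1),\dots,f(x_k)$, $\gamma>0$ is fixed, $t_k\in(0,1]$ is the backtracking factor, and $\eta_k$ is a summable tolerance as in Li and Fukushima [12]. We consider the tolerances

$$\eta_k=\frac{\|F(x_1)\|^s}{(1+k)^2}.\tag{1.4}$$

The computations in [3, 10] use $s=1$.

The convergence theorems in [3, 10] allow the method to stall where $F^TF'F$ is zero or small, and Cheng and Dai close with the question of how to choose the stepsizes. Meli et al. [13] later studied stepsize rules and gave sufficient conditions for convergence, including some for indefinite problems. Birgin and Martínez [2] obtained stronger conclusions by admitting other directions. It is natural to ask whether stalling is the fault of the stepsize, the line search, or the direction.

Linear examples point to the direction. Shugart and Altschuler [15] note that no common real stepsizes solve bilinear min-max problems, and they use different stepsizes for the two blocks of variables. Purely imaginary eigenvalues are not needed for such a failure. Suppose $F(x)=Jx$ and $J$ has the eigenvalues $\pm\lambda$, where $\lambda=1+2i$. Each step multiplies the product of the moduli of the two corresponding components by

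$$|1-\alpha^2\lambda^2|=(1+6\alpha^2+25\alpha^4)^{1/2}\ge1.\tag{1.5}$$

Thus no residual sequence converges to the solution unless one of these components vanishes initially.

We show that linearization is misleading here. Let $x^*$ be a solution of *saddle type*, meaning that $F'(x^*)$ has eigenvalues in both open half-planes. For $F\in C^\infty$ satisfying the generic Assumption 2.1 at $x^*$, we prove the following.

1. Near $x^*$, any point other than $x^*$ can be moved exactly to any other such point by residual steps (Theorem 3.1).
2. From every nearby start, some residual sequence terminates at $x^*$ if $F'(x^*)$ has a real eigenvalue. Otherwise the best R-factor is $\min_\lambda|\mathrm{Im}\,\lambda|/|\lambda|$, so it is set by the most favorable eigenvalue (Theorem 3.4).
3. These sequences can be chosen to satisfy (1.3)–(1.4) without backtracking whenever $s<4/3$. For $s>4/3$ and $n\ge4$, there is an open set of Jacobians for which this line search defeats every bounded stepsize rule from typical nearby starts (Corollary 4.2).

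In particular, the choice $s=1$ permits convergence on systems for which the scale-invariant choice $s=2$ forbids it, however the reference value is adapted.

Numerical iterations have been treated as control systems by Jordan [9]. For linear $F$, (1.2) is a discrete-time bilinear system, a subject studied for example by Tie and Cai [17]. We borrow three ideas from control theory. Leaving an equilibrium to gain controllability from the nonlinearity is the principle of Coron's return method [4]. Steering onto a stable manifold is due to Ott, Grebogi and Yorke [14]. The role of positive real eigenvalues in control by one-signed inputs was identified by Evans and Murthy [6]. To our knowledge, the results above are new.

Section 2 constructs the basic sequence of steps. Section 3 proves controllability and convergence, Section 4 shows that the nonmonotonicity is necessary, and Section 5 contains some discussion.

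## 2 Steering by Residual Steps

We take $x^*=0$ and write $F(x)=Jx+Q(x)+O(\|x\|^3)$, with $Q$ quadratic. For a simple eigenvalue $\lambda$ of $J$, let $v_\lambda$ and $\ell_\lambda$ be right and left eigenvectors with $\ell_\lambda v_\lambda=1$. Conjugate eigenvalues receive conjugate vectors, and $Q$ is extended to $\mathbb C^n$ as a polynomial. Sections 2 and 3 use the following assumption.

**Assumption 2.1.** *$F$ is $C^\infty$ near $0$, $F(0)=0$, and:*

*(A1) the eigenvalues of $J$ are simple, none has zero real part, and both open half-planes contain at least one;*

*(A2) $\ell_\mu Q(v_\lambda)\ne0$ whenever $\mathrm{Re}\,\lambda$ and $\mathrm{Re}\,\mu$ have opposite signs.*

For fixed $J$, (A2) excludes finitely many proper linear subspaces of quadratic maps. So (A1)–(A2) hold on an open dense set of full measure among the pairs $(J,Q)$ of saddle type.

We use the norm $|x|=(\sum_\lambda|\ell_\lambda x|^2)^{1/2}$ and its operator norm. The letters $c,C$ denote positive constants independent of the points under consideration. Let $E_+$ and $E_-$ be the real invariant subspaces of $J$ for the right and left half-planes. Write $x_\pm=\pi_\pm x$ for the components of $x$, and put $A=J|_{E_+}$ and $B=J|_{E_-}$. For a finite list $\omega$ of stepsizes, $T_\omega$ denotes the composition of the corresponding steps.

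Replacing $F$ by $-F$ preserves the residual sequences, while exchanging $E_+$ with $E_-$ and $T_\alpha$ with $T_{-\alpha}$. Every construction below therefore has a *mirror image*, which we mark with a tilde.

Define the quadratic map $H:E_+\to E_-$ by

$$H'(z)Az-BH(z)=\pi_-Q(z).\tag{2.1}$$

To see that it exists, let $\lambda_i$ be the eigenvalues of $A$ and put $z_i=\ell_{\lambda_i}z$. For an eigenvalue $\mu$ of $B$, write $\ell_\mu H(z)=\sum_{i\le j}h_{ij\mu}z_iz_j$. The left side of (2.1) multiplies $h_{ij\mu}$ by $\lambda_i+\lambda_j-\mu\neq0$. Hence $H$ exists and is unique, and (A2) gives $h_{ii\mu}\ne0$.

The graph of $H$ approximates a curved invariant manifold of the flow of $F$. A straight step leaves this manifold by an amount proportional to $\alpha^2$, so the available displacement has only one sign. The first lemma overcomes this restriction.

**Lemma 2.2.** *There are $\beta>0$, an integer $m$ and positive numbers $c_0,\dots,c_{m-1}$ such that $I+\beta J$ is invertible and, for every $z\in E_+\setminus\{0\}$, the vectors*

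$$g_k(z)=(I+\beta B)^{-k}H\big(A(I+\beta A)^kz\big),\qquad 0\le k<m,$$

*span $E_-$ and satisfy $\sum_kc_kg_k(z)=0$.*

*Proof.* We have

$$\ell_\mu g_k(z)=\sum_{i\le j}h_{ij\mu}\lambda_i\lambda_jz_iz_j\,r_{ij\mu}^k,\qquad r_{ij\mu}=\frac{(1+\beta\lambda_i)(1+\beta\lambda_j)}{1+\beta\mu}.\tag{2.2}$$

As rational functions of $\beta$, the $r_{ij\mu}$ are in lowest terms, and their zeros and poles distinguish them. Such a function is real at infinitely many real $\beta$ only if $\mu$ is real and $\lambda_i,\lambda_j$ are both real or are conjugate. In that case it is negative for large $\beta$. We can therefore fix a large $\beta$ for which $I+\beta J$ is invertible and the numbers $r_{ij\mu}$ are distinct and lie outside $[0,\infty)$.

Each $r\notin[0,\infty)$ is a root of a polynomial whose coefficients are all positive. This is clear for $r<0$. For nonreal $r$ and large $d$, the points $1,r,\dots,r^d$ lie in no closed half-plane bounded by a line through $0$. So $0$ is interior to their convex hull and is a combination of them with positive weights.

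Let $\sum_{k<m}c_kr^k$ be the product of these polynomials over all triples $(i,j,\mu)$. Then every $c_k>0$, $m$ exceeds the number of triples, and (2.2) gives $\sum_kc_kg_k(z)=0$.

Finally, suppose that a functional $\sum_\mu d_\mu\ell_\mu$ annihilates all the $g_k(z)$. By (2.2) and the Vandermonde determinant, $d_\mu h_{ij\mu}\lambda_i\lambda_jz_iz_j=0$ for every triple. Taking $i=j$ with $z_i\ne0$ gives $d_\mu=0$ for all $\mu$. □

Put $P=(I+\beta J)^m$. For $\varepsilon,\sigma>0$, introduce coordinates $(z,w)\in E_+\times E_-$ by

$$X_\varepsilon(z,w)=\varepsilon z+\varepsilon^2\big(H(z)+\sigma^2w\big).$$

Up to the fixed linear map $P$, a bounded number of steps can shift $w$ in any direction.

**Lemma 2.3.** *There are $\sigma>0$ and lists $\omega(z,u)$ of nonzero stepsizes, of fixed length and continuous in*

$$z\in E_+,\quad \tfrac14\le|z|\le2,\qquad u\in E_-,\quad |u|\le3,$$

*such that, for all sufficiently small $\varepsilon$, uniformly in $z$, $u$ and $|w|\le1$,*

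$$T_{\omega(z,u)}\big(X_\varepsilon(z,w)\big)=X_\varepsilon(Pz',Pw'),\qquad |z'-z|\le\tfrac14,\quad|w'-w-u|\le\tfrac14.\tag{2.3}$$

*Proof.* First take $\sigma=1$. By (2.1) and the identity

$$H(z-\alpha Az)=H(z)-\alpha H'(z)Az+\alpha^2H(Az),$$

the maps $X_\varepsilon^{-1}T_\alpha X_\varepsilon$ converge as $\varepsilon\to0$ to

$$S_\alpha(z,w)=\big((I-\alpha A)z,\ (I-\alpha B)w-\alpha^2H(Az)\big),\tag{2.4}$$

uniformly for bounded $(\alpha,z,w)$.

For real $t\ne0$, the powers $(S_{t/N})^N$ converge locally uniformly to $\phi_t(z,w)=(e^{-tA}z,e^{-tB}w)$, because the $N$ quadratic contributions are each $O(N^{-2})$. Moreover,

$$\phi_{-t}S_{-\beta}\phi_t(z,w)=\big((I+\beta A)z,\ (I+\beta B)w-\beta^2e^{tB}H(Ae^{-tA}z)\big).$$

The last term tends to zero as $t\to+\infty$. Hence the linear map $L(z,w)=((I+\beta A)z,(I+\beta B)w)$ is a locally uniform limit of compositions of maps $S_\alpha$ with $\alpha\ne0$.

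Let $G(z):\mathbb R^m\to E_-$ have columns $g_k(z)$. It is onto, so its pseudoinverse $G(z)^\dagger$ is continuous in $z$. Put

$$(a_0,\dots,a_{m-1})^T=K(c_0,\dots,c_{m-1})^T-G(z)^\dagger u,$$

with $K$ so large that all $a_k\ge1$ on the given compact set. Then $\sum_ka_kg_k(z)=-u$. Consider

$$\big(LS_{\sigma\sqrt{a_{m-1}}}\big)\cdots\big(LS_{\sigma\sqrt{a_0}}\big).\tag{2.5}$$

Write the second variable as $\sigma^2w$. This rescaling leaves $L$ unchanged, while $S_{\sigma\sqrt a}$ tends to $(z,w)\mapsto(z,w-aH(Az))$ as $\sigma\to0$. The image of $(z,w)$ under (2.5) therefore tends uniformly to

$$\Big(Pz,\ P\big(w-\textstyle\sum_ka_kg_k(z)\big)\Big)=(Pz,\ P(w+u)).$$

Fix $\sigma$ so that the errors in $z'$ and $w'$ are at most $1/12$. Next replace $L$ by one fixed composition of maps $S_\alpha$, close enough to keep the errors below $1/6$. This defines $\omega(z,u)$. By (2.4), the errors for the true steps are at most $1/4$ when $\varepsilon$ is small. □

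By compactness, these stepsizes are bounded and bounded away from zero. All intermediate points have norm $O(\varepsilon)$.

Choose $\tau>0$ so that $4\tau|P|^2|P^{-1}|\le\sigma^2$ and the mirror inequality both hold. Define the *cusps*

$$\mathcal C_+=\{x:\ x_+\ne0,\ |x_--H(x_+)|\le\tau|x_+|^2\},\qquad \mathcal C_-=\{x:\ x_-\ne0,\ |x_+-\tilde H(x_-)|\le\tau|x_-|^2\}.$$

Since $|P|\ge1$, the choice of $\tau$ gives

$$|w|\le1\quad\text{if } |z|\le2\text{ and either }X_\varepsilon(z,w)\in\mathcal C_+\text{ or }X_\varepsilon(Pz,Pw)\in\mathcal C_+.\tag{2.6}$$

Between applications of Lemma 2.3 we use constant stepsizes $\pm h$. To describe them we need Sternberg's theorem [16]. It states that a $C^\infty$ local diffeomorphism is $C^\infty$ conjugate to its linear part near a fixed point if none of the eigenvalues of that linear part equals a product of two or more of them, repetitions allowed.

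**Lemma 2.4.** *There are arbitrarily small $h>0$ and, for $\alpha=\pm h$, smooth local diffeomorphisms $\chi_\alpha(x)=x+O(|x|^2)$ with*

$$\chi_\alpha(T_\alpha(x))=(I-\alpha J)\chi_\alpha(x),$$

*for which the following statements and their mirror images hold.*

*(i) If $x$ is small and $x\notin\mathcal C_+$, then $|\pi_-\chi_\alpha(x)|\ge\frac\tau4|x|^2$ for $\alpha=\pm h$.*

*(ii) Let $x\in\mathcal C_+$, $\varepsilon=|x_+|$, $d\in E_-$, $|u|\le3$ and $\omega=\omega(x_+/\varepsilon,u)$. If $\varepsilon$ and $|d|/\varepsilon$ are small enough, then*

$$\pi_-\chi_h(T_\omega(x+d))=\sigma^2\varepsilon^2P\big(u+r(u)\big)+T_\omega'(0)d,\tag{2.7}$$

*where $r$ is continuous and $|r(u)|\le2$.*

*Proof.* A resonance among the numbers $1-\alpha\lambda$ is a polynomial equation in $\alpha$ whose two sides have different degrees. So Sternberg's theorem applies to $T_\alpha$ for all but countably many $\alpha$, and the conjugacy can be normalized by $\chi_\alpha'(0)=I$. Write

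$$\pi_-\chi_\alpha(x)=x_--H_\alpha(x_+)+O(|x||x_-|+|x|^3),\tag{2.8}$$

with $H_\alpha$ quadratic. Comparing quadratic terms of the conjugacy equation on $E_+$ gives

$$H_\alpha'(z)Az-BH_\alpha(z)-\alpha H_\alpha(Az)=\pi_-Q(z).$$

The operator in (2.1) is invertible, so $H_\alpha\to H$ as $\alpha\to0$. Take $h$ so small that $|H_{\pm h}(z)-H(z)|\le\frac\tau2|z|^2$, and likewise for the mirror image.

For (i), suppose $|\pi_-\chi_\alpha(x)|<\frac\tau4|x|^2$. Then $x_-=O(|x|^2)$ and $|x_+|=(1+o(1))|x|$. By (2.8), $|x_--H(x_+)|\le(\frac34\tau+o(1))|x_+|^2$, so $x\in\mathcal C_+$.

For (ii), (2.6) gives $x=X_\varepsilon(z,w)$ with $|z|=1$ and $|w|\le1$. By (2.3) and Taylor's formula,

$$T_\omega(x+d)=X_\varepsilon(Pz',Pw')+T'_\omega(0)d+O(\varepsilon|d|).$$

The matrix $T'_\omega(0)$ is a polynomial in $J$, so $T'_\omega(0)d\in E_-$. By (2.8), the left side of (2.7) equals

$$\sigma^2\varepsilon^2Pw'+\varepsilon^2(H-H_h)(Pz')+T'_\omega(0)d+O(\varepsilon|d|+\varepsilon^3).$$

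Here $|w'-u|\le5/4$. The second term contributes at most $1/2$ to $|r|$, and the remainder contributes at most $1/4$. □

## 3 Convergence Analysis

Our main theorem says that the iteration (1.2) is exactly controllable in a punctured neighborhood of the solution.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $1/2<\theta<2/3$. There are $\delta_0,C>0$ such that, whenever $0<|x|,|y|\le\delta_0$, some residual sequence satisfies $x_1=x$, $x_N=y$ and*

$$N\le C\Big(\log\frac1{|x|}+\log\frac1{|y|}\Big),\qquad C^{-1}\le|\alpha_k|\le C,\qquad |x_k|\le C\big(|x|^\theta+|y|^{1/2}\big).$$

For the proof, choose $\nu>0$ with $2-8n\nu>3\theta$. Call $|\mathrm{Re}\,\lambda|$ the *rate* of an eigenvalue $\lambda$, and put

$$m_\lambda=\big|\log|1+h\lambda|\big|,\qquad m'_\lambda=\big|\log|1-h\lambda|\big|.$$

Both equal $h|\mathrm{Re}\,\lambda|(1+O(h))$. Fix $h$ in Lemma 2.4 so small that $I-hJ$ contracts $E_+$ and expands $E_-$, that $I+hJ$ does the opposite, and that

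$$\max\{m_\lambda,m'_\lambda\}\le(1+\nu)\min\{m_\mu,m'_\mu\}\quad\text{whenever }|\mathrm{Re}\,\lambda|\le|\mathrm{Re}\,\mu|.\tag{3.1}$$

We use only the steps $\pm h$ and the lists $\omega,\tilde\omega$, so the bounds on $|\alpha_k|$ will hold automatically. We first show how to enter a cusp, and then how to pass from one cusp to the other.

**Lemma 3.2.** *If $\delta=|x|>0$ is small, then $O(\log(1/\delta))$ steps lead from $x$ to a point of $\mathcal C_+\cup\mathcal C_-$ of norm at least $\delta^C$. All points on the way have norm $O(\delta^\theta)$.*

*Proof.* Put $\varepsilon=\delta^\theta$ and $\delta_j=\delta^{1-3(j-1)\nu}$ for $1\le j\le n+1$. As $\delta\to0$,

$$\varepsilon^2\le\delta\le\delta_j,\qquad \delta^{-\nu}\delta_j=o(\varepsilon^{3/2}).\tag{3.2}$$

We proceed in stages. Stage $j$ starts with a point, again called $x$, a stepsize $\alpha=\pm h$ and a number $\kappa_j\in(0,\infty]$ such that:

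- $\delta^C\le|x|\le\delta_j$;
- every eigencomponent of $\chi_\alpha(x)$ that is expanded by $I-\alpha J$ and has rate at least $\kappa_j$ is zero.

For $j=1$ take $\alpha=-h$ and $\kappa_1=\infty$. We describe a stage with $\alpha=-h$; the other case is its mirror image.

If $x\in\mathcal C_-$, we stop. Otherwise put $\xi=\chi_{-h}(x)$ and $\xi_\lambda=\ell_\lambda\xi$. The mirror image of Lemma 2.4(i) gives $|\xi_+|\ge\frac\tau4|x|^2$. Let $\kappa_{j+1}$ be the largest rate of a nonzero component of $\xi_+$. Then $\kappa_{j+1}<\kappa_j$. Since there are at most $n$ rates, the process stops by stage $n+1$.

*Going out.* Let $k$ be the first index for which $\bar\xi=(I+hJ)^k\xi$ satisfies $|\bar\xi_+|\ge\varepsilon$, and put $\bar x=T_{-h}^k(x)$. Then $k=O(\log(1/\delta))$, and $|\bar x|$ is of order $\varepsilon$. Call an eigenvalue $\mu$ of $B$ *fast* if

$$\delta_je^{-km_\mu}\le\delta^\nu\varepsilon^2,$$

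and *slow* otherwise.

Every $\mu$ of rate at least $\kappa_{j+1}$ is fast. Indeed, $|\xi|\le2\delta_j$, so some eigenvalue $\lambda$ of $A$ with $\xi_\lambda\ne0$ has $e^{km_\lambda}\ge\varepsilon/(2\delta_j)$. By (3.1) and (3.2),

$$\delta_je^{-km_\mu}\le\delta_j(2\delta_j/\varepsilon)^{1-\nu}\le2\delta^{-\nu}\delta_j^2/\varepsilon\le\delta^\nu\varepsilon^2.$$

*Steering.* Let $d$ be the slow part of $\bar\xi_-$. Then $|d|\le2\delta_j=o(\varepsilon)$, while the fast part is $o(\varepsilon^2)$. Hence

$$\pi_-\chi_{-h}(\bar x-d)=\bar\xi_--d+O(\varepsilon|d|)=o(\varepsilon^2),$$

and $\bar x-d\in\mathcal C_+$ by Lemma 2.4(i). Apply Lemma 2.4(ii) to this point and $d$.

Let $\pi_f$ be the spectral projection onto the fast subspace. The map $u\mapsto-\pi_fr(u)$ sends the ball $|u|\le3$ of that subspace into itself, so it has a fixed point by Brouwer's theorem. For this $u$, put $\hat x=T_\omega(\bar x)$ and $\hat\xi=\chi_h(\hat x)$. Since $P$ and $T_\omega'(0)$ commute with $\pi_f$, (2.7) shows that all fast components of $\hat\xi$ vanish.

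The map $\chi_hT_\omega\chi_{-h}^{-1}$ has bounded second derivatives, and its linear part is bounded and diagonal in the eigenbasis. Therefore

$$|\hat\xi_\lambda|\le C(|\bar\xi_\lambda|+\varepsilon^2)\quad\text{for every eigenvalue }\lambda\text{ of }J.\tag{3.3}$$

*Coming back.* Apply $T_h$ to $\hat x$ exactly $k$ times, and follow the components in the chart $\chi_h$. The fast ones remain zero.

For a slow $\mu$, the definition and (3.2) give $\varepsilon^2<\delta^{-\nu}\delta_je^{-km_\mu}$ and $e^{km_\mu}\le\delta^{-1}$. By (3.3) and (3.1), this component never exceeds

$$C\delta^{-\nu}\delta_je^{k(m'_\mu-m_\mu)}\le C\delta^{-\nu}\delta_je^{\nu km_\mu}\le C\delta^{-2\nu}\delta_j.$$

The components in $E_+$ decrease. For an eigenvalue $\lambda$ of $A$ we have $|\xi_\lambda|e^{km_\lambda}\le1$ and $m_\lambda-m_\lambda'\le\nu m_\lambda$. Its final size is thus at most

$$C\varepsilon^2+C|\xi_\lambda|e^{\nu km_\lambda}\le C\varepsilon^2+C|\xi_\lambda|^{1-\nu}\le C\delta^{-\nu}\delta_j.$$

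So all points of the stage have norm $O(\varepsilon)$, which also justifies the use of the charts. The final point has norm at most $\delta^{-3\nu}\delta_j=\delta_{j+1}$. Its norm is at least $\delta^C$ for a larger $C$, because $|\hat\xi_+|\ge c\varepsilon$ by (2.3) and $k=O(\log(1/\delta))$. It therefore starts stage $j+1$ with $\alpha=h$. □

**Lemma 3.3.** *If $x\in\mathcal C_+$ and $y\in\mathcal C_-$ are small, then $O(\log(1/|x|)+\log(1/|y|))$ steps lead from $x$ to $y$ through points of norm $O(|x|+|y|)$. The same holds with the cusps exchanged.*

*Proof.* By (2.6) and its mirror image, we can write

$$x=X_\varepsilon(z,w),\qquad y=\tilde X_{\tilde\varepsilon}(\tilde P\tilde z,\tilde P\tilde w),\qquad |z|=|\tilde z|=1,\quad|w|,|\tilde w|\le1,$$

where $\varepsilon$ and $\tilde\varepsilon$ are of order $|x|$ and $|y|$. Put $M=I-hJ$. Let $N$ be the least integer for which $M^N|_{E_+}$ and $M^{-N}|_{E_-}$ both have norm at most $\min\{\varepsilon,\tilde\varepsilon\}^3$. Our unknowns range over the compact convex set

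$$\mathcal K=\{(u,v,\tilde u)\in E_-\times E_-\times E_+:\ |u|\le3,\ |v-\tilde z|\le\tfrac12,\ |\tilde u|\le3\}.$$

They determine three pieces of residual sequence.

The first goes from $x$ to $\hat x=T_{\omega(z,u)}(x)$. Put $\xi=\pi_+\chi_h(\hat x)$ and $\zeta=\tilde\varepsilon v$.

The second is the orbit of $T_h$ given by

$$p_k=\chi_h^{-1}\big(M^k\xi+M^{k-N}\zeta\big),\qquad 0\le k\le N.$$

By (2.7) with $d=0$, the equation $p_0=\hat x$ is equivalent to

$$u=-r(u)+\sigma^{-2}\varepsilon^{-2}P^{-1}M^{-N}\zeta.\tag{3.4}$$

The right side has norm at most $2+O(\varepsilon)\le3$. Since $|M^N\xi|\le\tilde\varepsilon^3$ and $|\zeta|\ge\tilde\varepsilon/2$, the mirror image of Lemma 2.4(i) gives $p_N\in\mathcal C_-$. Thus $p_N=\tilde X_{\tilde\varepsilon}(v_N,w_N)$ with $v_N=v+O(\tilde\varepsilon)$ and $|w_N|\le1$.

The third piece applies the list $\tilde\omega(v_N,\tilde u)$ to $p_N$. It ends at $\tilde X_{\tilde\varepsilon}(\tilde Pz'',\tilde Pw'')$, where $|z''-v_N|\le\frac14$ and $|w''-w_N-\tilde u|\le\frac14$. This point equals $y$ exactly when

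$$v=\tilde z+(v-z''),\qquad \tilde u=\tilde w+(\tilde u-w'').\tag{3.5}$$

We have $|v-z''|\le\frac12$ and $|\tilde w+\tilde u-w''|\le\frac94$. So the right sides of (3.4)–(3.5) define a continuous map of $\mathcal K$ into itself. At a Brouwer fixed point, the three pieces form one residual sequence from $x$ to $y$. The bounds on its length and size follow from the construction. □

*Proof of Theorem 3.1.* Lemma 3.2 moves $x$ to a point $x'$ in a cusp.

We next find a point $y'$ in a cusp from which $y$ can be reached. If $y\in\mathcal C_-$, take $y'=y$. Otherwise $|\pi_+\chi_h(y)|\ge\frac\tau4|y|^2$, and we apply the local inverse of $T_h$ until the point enters $\mathcal C_+$. In the chart $\chi_h$, the $E_+$ component grows geometrically, while the $E_-$ component stays below $2|y|$. By Lemma 2.4(i), entry occurs within $O(\log(1/|y|))$ steps, through points of norm $O(|y|^{1/2})$. The entry point $y'$ has norm at least $c|y|^2$.

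If $x'$ and $y'$ lie in opposite cusps, Lemma 3.3 joins them. If they lie in the same cusp, apply that lemma twice, passing through a point of the other cusp with norm of order $|x|$. □

We now draw the consequences for solving (1.1).

**Theorem 3.4.** *Let Assumption 2.1 hold, let $s<4/3$, and let $\max\{1/2,s/2\}<\theta<2/3$. From every $x_1$ with $\delta=|x_1|>0$ small enough, there is a residual sequence with $C^{-1}\le|\alpha_k|\le C$ and $|x_k|\le C\delta^\theta$ that has the following properties.*

*(a) If $J$ has a real eigenvalue, the sequence terminates at the solution after $O(\log(1/\delta))$ steps.*

*(b) If $J$ has no real eigenvalue, the stepsize is constant after $O(\log(1/\delta))$ steps, and*

$$\lim_{k\to\infty}|x_k|^{1/k}=\rho:=\min_\lambda\frac{|\mathrm{Im}\,\lambda|}{|\lambda|}<1.$$

*In this case no step from a small nonzero point reaches $0$, and every residual sequence of nonzero points converging to $0$ has $\liminf|x_k|^{1/k}\ge\rho$.*

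*(c) Every step satisfies (1.3)–(1.4) with $t_k=1$, for any reference values $f_r\ge0$.*

*Proof.* (a) Let $\lambda$ be a real eigenvalue. The equation $v-aF(tv)/t=0$, with $\ell_\lambda v=1$, extends smoothly to $t=0$ and holds at $(t,v,a)=(0,v_\lambda,1/\lambda)$. Its derivative in $(v,a)$ there is

$$(\dot v,\dot a)\mapsto(I-J/\lambda)\dot v-\dot a\lambda v_\lambda,\qquad \ell_\lambda\dot v=0,$$

which is invertible because $\lambda$ is simple. The implicit function theorem gives a curve $y(t)=tv(t)$ with $T_{a(t)}(y(t))=0$. Use Theorem 3.1 to reach a point of this curve of norm $\delta^2$, and take one more step.

(b) For every eigenvalue, $\min_{\alpha\in\mathbb R}|1-\alpha\lambda|=|\mathrm{Im}\,\lambda|/|\lambda|$, attained at $\alpha=\mathrm{Re}(1/\lambda)\ne0$. Let $\alpha^*$ be this stepsize for an eigenvalue attaining $\rho$. Then $T_{\alpha^*}$ is a local diffeomorphism, and $\rho<1$ is the least modulus of an eigenvalue of its linear part.

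The strong stable manifold theorem [8] gives an invariant manifold of positive dimension through $0$ on which $|T_{\alpha^*}^k(y)|\le C_qq^k|y|$ for each $q>\rho$. Use Theorem 3.1 to reach a point of this manifold of norm $\delta^2$, and continue with $\alpha^*$.

For the lower bound, note that $|(I-\alpha J)x|\ge\max\{\rho,c|\alpha|\}|x|$ and $|F(x)-Jx|\le C|x|^2$. Hence, for small $x$ and all real $\alpha$,

$$|T_\alpha(x)|\ge(1-C|x|)\,\rho\,|x|.$$

This proves the remaining assertions of (b).

(c) The first $O(\log(1/\delta))$ points have norm $O(\delta^\theta)$. Any later points decay geometrically from size $O(\delta^2)$. Therefore

$$\sup_k\,(1+k)^2\big(f(x_{k+1})+\gamma f(x_k)\big)\le C\delta^{2\theta}\log^2(1/\delta)\le\|F(x_1)\|^s$$

for small $\delta$, since $2\theta>s$. □

Thus the line search of ANSRM accepts each of these stepsizes as its first trial, provided that its safeguard interval for $|\alpha_k|$ contains $[C^{-1},C]$. In odd dimensions, case (a) always applies.

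If the whole spectrum of $J$ lies in one open half-plane, a small constant stepsize gives $|x_k|\le Cq^k\delta$ with $q<1$, and the proof of (c) applies unchanged. We obtain a statement about generic solutions of either type.

**Corollary 3.5.** *There is an open dense set of full measure in the space of all pairs $(J,Q)$ with the following property. If a $C^\infty$ map has these linear and quadratic terms at a solution, then from every sufficiently close start some residual sequence converges to the solution at least R-linearly and satisfies (1.3)–(1.4) with $s=1$ and $t_k=1$.*

## 4 Necessity of the Nonmonotonicity

We now show that the thresholds $2/3$ and $4/3$ cannot be improved. Assumption (A2) is not needed here.

**Theorem 4.1.** *Let $F$ be $C^2$ near $0$ with $F(0)=0$, and let $J=F'(0)$ satisfy (A1). Suppose that nonreal eigenvalues $\lambda$ and $\mu$ have the largest and smallest real parts, $p>0$ and $-q<0$, and that for some $c>0$*

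$$\psi(\alpha):=q\log|1-\alpha\lambda|+p\log|1-\alpha\mu|\ge c\min\{\alpha^2,1\}\quad\text{for all }\alpha\in\mathbb R.\tag{4.1}$$

*Fix $c_0>0$ and $\theta$ with*

$$\theta_0:=\frac{p+q}{p+q+\min\{p,q\}}<\theta<1.$$

*If $\delta=|x_1|>0$ is small enough and*

$$|\ell_\lambda x_1|\ge c_0\delta,\qquad|\ell_\mu x_1|\ge c_0\delta,\tag{4.2}$$

*then every residual sequence from $x_1$ satisfies $|x_k|\ge c_0\delta/4$ for as long as it stays in the ball $|x|\le\delta^\theta$.*

*Proof.* Put $\varepsilon=\delta^\theta$ and $\varepsilon_1=\varepsilon\log(1/\varepsilon)$. Multiply $F(x)-Jx$ by a cutoff function to obtain a map $R$ that agrees with it for $|x|\le\varepsilon$, vanishes for $|x|\ge2\varepsilon$, and satisfies $|R|\le C\varepsilon^2$ and $|R'|\le C\varepsilon$. Let $\varphi_t$ be the flow of $Jx+R(x)$. As in the classical linearization of flows, define

$$Z_\lambda(x)=\lim_{t\to+\infty}e^{-\lambda t}\ell_\lambda\varphi_t(x)=\ell_\lambda x+\int_0^\infty e^{-\lambda t}\ell_\lambda R(\varphi_t(x))\,dt.$$

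This function is continuous, and

$$Z_\lambda(\varphi_t(x))=e^{\lambda t}Z_\lambda(x),\qquad|Z_\lambda(x)-\ell_\lambda x|\le C\varepsilon^2.\tag{4.3}$$

If $|Z_\lambda(x)|>\varepsilon^2$, then (4.3) shows that the integrand vanishes for $t\ge C\log(1/\varepsilon)$. Since $p$ is the largest real part, $|\varphi_t'|\le e^{(p+C\varepsilon)t}$ for $t\ge0$. So $Z_\lambda$ is $C^1$ on this open set, and at its points with $|x|\le\varepsilon$,

$$|Z_\lambda'(x)-\ell_\lambda|\le C\varepsilon_1,\qquad Z_\lambda'(x)F(x)=\lambda Z_\lambda(x).\tag{4.4}$$

Suppose that $x$ and $T_\alpha(x)$ lie in the ball of radius $\varepsilon$ and that $|Z_\lambda(x)|\ge\varepsilon\varepsilon_1$. We claim that

$$\left|\frac{Z_\lambda(T_\alpha(x))}{(1-\alpha\lambda)Z_\lambda(x)}-1\right|\le C\min\{\alpha^2,1\}\frac{\varepsilon\varepsilon_1}{|Z_\lambda(x)|}.\tag{4.5}$$

For $a$ between $0$ and $\alpha$, put $x^a=T_a(x)$ and $D(a)=Z_\lambda(x^a)-(1-a\lambda)Z_\lambda(x)$. By (4.3), $|D(a)|\le C(1+|a|)\varepsilon^2$. Also $|1-a\lambda|\ge c(1+|a|)$, because $\lambda$ is nonreal. These bounds prove (4.5) for $|\alpha|\ge1$. They also show that $|Z_\lambda(x^a)|>\varepsilon^2$, so (4.4) holds along the whole segment. Consequently,

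$$D'(a)=Z_\lambda'(x^a)\big(F(x^a)-F(x)\big)-\lambda\big(Z_\lambda(x^a)-Z_\lambda(x)\big).$$

On the segment, $Z'_\lambda=\ell_\lambda+O(\varepsilon_1)$ and $F'=J+O(\varepsilon)$. The leading terms cancel because $\ell_\lambda J=\lambda\ell_\lambda$. Hence $|D'(a)|\le C\varepsilon_1|x^a-x|\le C|a|\varepsilon\varepsilon_1$, and integration proves (4.5) for $|\alpha|\le1$.

Reversing time gives a function $Z_\mu$ with the same properties. Put $V=|Z_\lambda|^q|Z_\mu|^p$. Since $\varepsilon^2=o(\delta)$, we have $V(x_1)\ge(c_0\delta/2)^{p+q}$.

Suppose that this lower bound holds at $x_k$, and that $x_k,x_{k+1}$ lie in the ball. Both $|Z_\lambda(x_k)|$ and $|Z_\mu(x_k)|$ are at most $2\varepsilon$, so

$$\frac{|Z_\lambda(x_k)|}{\varepsilon^2}\ge c\Big(\frac{\delta^{p+q}}{\varepsilon^{p+2q}}\Big)^{1/q},\qquad \frac{|Z_\mu(x_k)|}{\varepsilon^2}\ge c\Big(\frac{\delta^{p+q}}{\varepsilon^{2p+q}}\Big)^{1/p}.$$

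Because $\theta>\theta_0$, the right sides grow like positive powers of $1/\delta$. So (4.5) applies to both functions, and

$$\log V(x_{k+1})-\log V(x_k)\ge\psi(\alpha_k)-o(1)\min\{\alpha_k^2,1\}\ge0,$$

where $o(1)$ is uniform in $k$. By induction the lower bound on $V$ persists. One of $|Z_\lambda(x_k)|$ and $|Z_\mu(x_k)|$ is then at least $c_0\delta/2$, and (4.3) completes the proof. □

For linear $F$, condition (4.1) makes $|\ell_\lambda x_k|^q|\ell_\mu x_k|^p$ nondecreasing along every residual sequence. In that case no excursion, however large, helps.

**Corollary 4.2.** *Let $n\ge4$. Theorem 3.1 fails for every $\theta>2/3$. Moreover, for every $s>4/3$ there is a nonempty open set of matrices, satisfying the spectral hypotheses of Theorem 4.1, with the following property. Let $F$ be $C^2$, with $F(0)=0$ and $F'(0)$ in this set, and fix $c_0,\alpha_{\max}>0$. If $x_1\ne0$ is small enough and satisfies (4.2), then every residual sequence with $|\alpha_k|\le\alpha_{\max}$ that obeys (1.3)–(1.4) has $\inf_k\|F(x_k)\|>0$.*

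*Proof.* Take a matrix with the eigenvalues $\pm1\pm2i$ whose other eigenvalues are simple and have rates in $(0,1)$. By (1.5), it satisfies (4.1), and $\theta_0=2/3$.

Condition (4.1) survives small perturbations of the matrix. Indeed, $\psi(0)=\psi'(0)=0$ always holds, the inequality $\psi''(0)>0$ and positivity on compact sets avoiding $0$ are stable, and $\psi\to\infty$ uniformly as $|\alpha|\to\infty$. For any $\theta\in(2/3,1)$, Theorem 4.1 therefore applies on an open set of matrices. Adding a quadratic term that satisfies (A2) and taking $|y|=\delta^2$ gives the first assertion.

Now choose $2/3<\theta<\min\{1,s/2\}$. By (1.3) and (1.4),

$$f(x_k)\le f(x_1)+\sum_j\eta_j=o(\delta^{2\theta}).$$

Every step thus has length $o(\delta^\theta)$. Near $0$, $\|F(x)\|$ is comparable to $|x|$, so by induction the sequence stays in the ball of radius $\delta^\theta$. Theorem 4.1 now applies. □

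**Example 4.3.** On $\mathbb C^2=\mathbb R^4$, let

$$F(z,w)=\big(\lambda z+b(\mathrm{Re}\,w)^2,\ -\lambda w+b(\mathrm{Re}\,z)^2\big),\qquad\lambda=1+2i,\quad b\in\mathbb R.$$

For $b=0$, no residual sequence starting with $zw\ne0$ converges to the solution. For every $b\ne0$, Assumption 2.1 holds, because $(\mathrm{Re}\,z)^2$ contains both $z^2$ and $\bar z^2$. Every sufficiently close nonzero start then admits convergence with R-factor $2/\sqrt5$. From $|z|=|w|=\delta$, the smallest possible excursion is $\delta^{2/3+o(1)}$.

The example also shows that Assumption 2.1 cannot give a global result. If the quadratic terms are cut off outside the unit ball, (1.5) keeps every residual sequence that starts with $|zw|\ge1$ in that region.

## 5 Conclusions and Discussion

Near a generic solution of a smooth system, the directions $\pm F$ suffice for convergence, even when they fail for the linearization. At a generic solution of saddle type they give exact local controllability. The price is nonmonotonicity: a residual of size $\delta$ may have to grow to about $\delta^{2/3}$. No reference value chosen from earlier function values allows this by itself, whereas the additive tolerance used in ANSRM does.

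These theorems describe what the direction and the line search permit. They do not assert that the Barzilai–Borwein formula finds the required steps. Our stepsizes depend on $F$ through a fixed point argument, and the constants deteriorate as the quadratic term tends to zero. Whether an inexpensive rule based on past residuals can reproduce this behavior remains open, as does the boundary case $s=4/3$.
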